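# When Does Tail Dependence Force an Exponential Common Factor? A Dimension Threshold for Log-Concave Spatial Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krupskii and Genton obtain tail dependence in multivariate spatial data by adding to a Gaussian process exponential factors that are shared by all locations. We ask whether such factors can be avoided in the much larger class of stationary fields on $\mathbb Z^d$ with log-concave finite-dimensional distributions. We assume that the spectral measure of the variable of interest is not purely singular. For $d\ge3$ the answer is no. If this variable has upper tail dependence at neighboring sites, then the field is distributed as a stationary field plus an independent exponential common factor. The loading is at least a constant times a power of the tail dependence coefficient, and every variable that is tail dependent with this one loads on the same factor. For $d=2$ the answer is yes, but only narrowly. Tail dependence forces the marginal hazard rate at high levels $u$ to be at most $\exp\{C(\log u)^{1/2}\}$, and a bounded hazard rate again forces the factor. For every $\gamma<1/2$ we construct a mixing, tail dependent field in this class whose hazard rate eventually exceeds $\exp\{(\log u)^\gamma\}$. The dimension threshold and the exponent $1/2$ are therefore both sharp.

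**Some key words:** Common factor; Copula; Log-concavity; Spatial statistics; Tail dependence.

**Short title:** Tail Dependence and Exponential Common Factors

## 1 Introduction

Gaussian models for spatial data are tractable, but they give no tail dependence between imperfectly correlated measurements. Krupskii and Genton (2019), extending Krupskii et al. (2018), proposed instead the copula of the $p$-variate process
$$
W_i(s)=Z_i(s)+\alpha_{i0}^U\mathcal E_0^U+\alpha_i^U\mathcal E_i^U-\alpha_{i0}^L\mathcal E_0^L-\alpha_i^L\mathcal E_i^L\qquad(i=1,\ldots,p). \tag{1}
$$
Here the $Z_i$ are cross-correlated Gaussian processes, and the $\mathcal E$'s are independent unit exponential variables. These factors create tail dependence both within and between variables. Since they do not vary with $s$, dependence persists at all distances, and the model is recommended for small domains.

The two papers suggest location-dependent loadings and separate factors for separate regions as extensions. More generally, one may consider
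$$
W_i(s)=Z_i(s)+\sum_k a_{ik}(s)V_k, \tag{2}
$$
with finitely or infinitely many independent exponential, uniform or other log-concave factors $V_k$. All these processes have log-concave finite-dimensional distributions. So do many that are not linear in independent factors, such as lattice models with convex interaction potentials. It is natural to ask whether some stationary member of this class keeps the tail dependence of (1) and has no common factor.

The closest earlier results start from a given construction. For a Gaussian process plus a common factor with a Weibull-type tail, Krupskii et al. (2018, Proposition 1) showed that only an exponential rate of decay gives a tail dependence coefficient strictly between zero and one. Engelke et al. (2019) treated general bivariate random scale and location constructions. Extremes of moving averages with light-tailed innovations were studied by Rootzén (1986), Davis and Resnick (1991) and Klüppelberg and Lindner (2005), and spatial convolution models by Opitz (2017) and Zhang et al. (2023). Balkema and Nolde (2012) gave criteria for asymptotic dependence of light-tailed homothetic densities, which show that exponential tails are not needed at a fixed number of sites. We know of no published result that derives the presence of an exponential common factor from tail dependence.

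In this paper, we show that the answer depends on the dimension $d$ of the domain. We consider stationary log-concave fields on $\mathbb Z^d$ whose spectral measure is not purely singular. If $d\ge3$, which includes planar data observed over time, tail dependence at neighboring sites forces an additive, independent and exactly exponential common factor. This feature of (1) thus cannot be removed within the class. If $d=2$, the factor can be removed, but only when the latent margins are very close to exponential, and we find the sharp exponent that measures how close. The lower bounds use a recent variance inequality of Letwin (2026).

Section 2 defines the class of models. Section 3 gives the lower bounds and the representation for $d\ge3$. Section 4 treats the plane, and Section 5 lists what remains open. The longer proofs are in the Appendix.

## 2 The class of models

A probability measure $\mu$ on $\mathbb R^n$ is log-concave if
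$$\mu\{(1-r)A+rB\}\ge\mu(A)^{1-r}\mu(B)^r$$
for all compact sets $A,B$ and $0<r<1$. A field is log-concave if all its finite-dimensional distributions are. Stationarity is meant in the strict sense, and univariate margins are nondegenerate. The letters $c,C$ denote positive constants that may change from line to line.

We use the following standard facts (Borell, 1974; Saumard and Wellner, 2014). Log-concavity is preserved by products, linear maps, weak limits and conditioning on convex sets. It is equivalent to having a log-concave density on the affine hull of the support. There is a universal $c_0>0$ such that every nonzero log-concave variable $R$ satisfies
$$
\mathrm E\exp(c_0|R|/\mathrm E|R|)\le2. \tag{3}
$$

For a nondegenerate log-concave variable $X$, define $x(q)$ by $\mathrm P\{X>x(q)\}=q$, $0<q<1$. The function $\psi(u)=-\log \mathrm P(X>u)$ is convex. Hence the hazard rate $h=\psi'$ is positive and nondecreasing inside the support. We call
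$$
\alpha(X)=\frac1{\sup h}=\lim_{q\to0}\frac{x(q)}{\log(1/q)}\in[0,\infty)
$$
the *tail scale* of $X$. It is zero when the upper tail is lighter than every exponential tail. In model (1), the tail scale of $W_i(s)$ is $\max(\alpha_{i0}^U,\alpha_i^U)$.

For two variables with upper quantiles $x(q)$ and $y(q)$, let
$$
\lambda_q(X,Y)=\mathrm P\{X>x(q),\,Y>y(q)\}/q,\qquad \lambda_U(X,Y)=\liminf_{q\to0}\lambda_q(X,Y).
$$
These quantities depend only on the copula. Let $e_1,\ldots,e_d$ be the unit vectors of $\mathbb Z^d$. We call a stationary field $X$ *tail dependent* if $\lambda_U\{X(0),X(e_j)\}>0$ for $j=1,\ldots,d$. Results for the lower tail follow by changing signs.

The lower bounds need one condition on the covariance of $X$.

**Condition A.** The spectral measure of $X$ has a nonzero absolutely continuous part.

This holds whenever the covariance function is the sum of an arbitrary covariance function and a nonzero one with a spectral density. A Matérn, powered exponential or nugget term suffices. Fields on $\mathbb R^d$ are covered through their restrictions to lattices.

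## 3 Necessity of the exponential factor

### 3.1 A bound on the hazard rate

Our first result limits how light the margins can be, given the dependence at a single level.

**Proposition 1.** Let $d\ge2$, and let $X$ be a stationary log-concave field on $\mathbb Z^d$ with variance $\sigma^2$ that satisfies Condition A. Put $\Lambda_q=\min_j\lambda_q\{X(0),X(e_j)\}$. For every $q$ with $\Lambda_q>0$,
$$
\log[\sigma h\{x(q)\}]\le C\{1+\log(1/\Lambda_q)\}\times
\begin{cases}1,&d\ge3,\\ [\log\{2+\log(1/q)\}]^{1/2},&d=2,\end{cases} \tag{4}
$$
where $C$ depends only on $d$ and the correlation function of $X$.

See Appendix A.1 for the proof. The idea is that a large hazard rate makes the variance of $X(0)$, given an exceedance, very small. We record this loss of variance in a function on $\mathbb Z^d$ that is large at the origin and vanishes at infinity. Tail dependence bounds the sum of its squared increments. For $d\ge3$, that sum controls the value at the origin.

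### 3.2 The representation

A bounded hazard rate produces the factor in every dimension, without Condition A.

**Proposition 2.** Let $W=(W_1,\ldots,W_p)$ be a stationary log-concave field on $\mathbb Z^d$, $d\ge1$. Suppose that $W_1$ is tail dependent and $\alpha\{W_1(0)\}>0$. Then there are constants $\alpha_1,\ldots,\alpha_p$, a stationary field $Y$ and an independent $\mathcal E\sim\mathrm{Exp}(1)$ such that
$$
\{W_i(s)\}_{i,s}\ \overset{d}{=}\ \{Y_i(s)+\alpha_i\mathcal E\}_{i,s}. \tag{5}
$$
Moreover, $\alpha_i=\alpha\{W_i(0)\}>0$ for $i=1$ and for every $i$ such that $\lambda_U\{W_1(0),W_i(s)\}>0$ for some $s$.

See Appendix A.2 for the proof. The two propositions give our main lower bound.

**Proposition 3.** Let $d\ge3$, and let $W$ be a stationary log-concave $p$-variate field on $\mathbb Z^d$. Suppose that $W_1$ has variance $\sigma^2$, satisfies Condition A, and has
$$\lambda=\min_j\lambda_U\{W_1(0),W_1(e_j)\}>0.$$
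Then the conclusions of Proposition 2 hold, and
$$
\alpha_1\ge\sigma(\lambda/e)^C, \tag{6}
$$
with $C$ as in Proposition 1. The average of $W_1$ over any finite set of sites has variance at least $\alpha_1^2$. In particular, $W_1$ is not ergodic.

*Proof.* Letting $q\to0$ in (4) gives $\alpha\{W_1(0)\}\ge\sigma(\lambda/e)^C$, so Proposition 2 applies. The variance bound follows from the independence in (5). By the mean ergodic theorem, it excludes ergodicity. $\square$

*Remark 1.* Proposition 1 of Krupskii and Genton (2019) finds tail dependence between two variables in (1) when the shared factor dominates the individual factor of each. The last sentence of Proposition 2 shows that this mechanism is general: such variables share an exponential factor that accounts for the whole tail scale of each.

*Remark 2.* If $X$ and $-X$ both satisfy the assumptions of Proposition 2 or 3 with $p=1$, then
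$$\{X(s)\}_s\overset d=\{Y(s)+\alpha^U\mathcal E^U-\alpha^L\mathcal E^L\}_s,$$
with three independent terms and $\alpha^U,\alpha^L>0$; see Appendix A.2. This is the exponential model of Krupskii et al. (2018), except that $Y$ need not be Gaussian.

*Remark 3.* A power of $\lambda$ is needed in (6). Take $X(s)=\alpha\mathcal E-\mathcal E_s$, with independent unit exponentials and $0<\alpha\le1$. The tail scale is $\alpha$, and
$$
\lambda=\frac{\mathrm E\exp\{-\max(\mathcal E_0,\mathcal E_{e_1})/\alpha\}}{\mathrm E\exp(-\mathcal E_0/\alpha)}=\frac{2\alpha}{1+2\alpha}.
$$
The proof of Proposition 1 gives one constant $C$ for this whole family, and $\alpha\sim\lambda/2$ as $\lambda\to0$.

## 4 The planar case

### 4.1 The margins must be nearly exponential

**Proposition 4.** Let $X$ be a stationary, log-concave, tail dependent field on $\mathbb Z^2$ that satisfies Condition A. Then $X(0)$ is unbounded above, and for some $C$ and all large $u$,
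$$
h(u)\le\exp\{C(\log u)^{1/2}\}. \tag{7}
$$
In particular, if $\psi(u)\sim cu^\beta$ for some $c,\beta>0$, then $\beta=1$ and (5) holds with $\alpha_1=1/c$.

*Proof.* Near the upper endpoint of the support, (4) gives
$$\psi'\le\exp[C\{\log(2+\psi)\}^{1/2}]\le C'(1+\psi)^{1/2}.$$
Thus $(1+\psi)^{1/2}$ has a bounded derivative. Since $\psi\to\infty$ at the endpoint, the endpoint is infinite and $\psi(u)=O(u^2)$. Substituting this in the first inequality gives (7). Convexity excludes $\beta<1$, and (7) excludes $\beta>1$. If $\beta=1$, Proposition 2 applies. $\square$

### 4.2 A mixing model with tail dependence

Propositions 2 and 4 leave a narrow range of margins for which the factor might be avoided: the hazard rate must be unbounded and yet obey (7). We now show that such fields exist. Mixing is meant in the sense of ergodic theory.

**Proposition 5.** For every $0<\gamma<1/2$, there is a stationary log-concave field $X$ on $\mathbb Z^2$ such that:

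(a) $X$ is mixing and has a spectral density;

(b) $\inf_{0<q<1}\lambda_q\{X(0),X(e_j)\}>0$ for $j=1,2$;

(c) $\lambda_U\{X(0),X(s)\}\to0$ as $|s|\to\infty$;

(d) $h(u)\ge\exp\{(\log u)^\gamma\}$ for all large $u$.

See Appendix A.3 for the proof. It follows that Proposition 3 fails for $d=2$ and that the exponent $1/2$ in (7) cannot be reduced.

Up to sign, $X$ is a moving average of a centered positive noise. Its kernel $a$ decays so slowly that $\log a$ has square-summable increments, like the slowly varying perturbations in arguments of Mermin–Wagner type. This kernel is not square summable, so the moving average would diverge for independent noise. We therefore reweight the noise by a convex penalty that makes its sums over large regions unusually small. Such noise is called hyperuniform (Torquato and Stillinger, 2003).

*Remark 4.* Condition A cannot be dropped from Propositions 1, 3 and 4. On $\mathbb Z$, the last paragraph of Appendix A.3 gives a mixing, log-concave, tail dependent moving average $X$ that is bounded above. For any $d\ge2$, the field $s\mapsto X(s_1)$ is then ergodic, log-concave, tail dependent and bounded above. Its spectral measure is singular.

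## 5 Conclusion

For stationary log-concave fields satisfying Condition A, an exponential common factor is a consequence of tail dependence when $d\ge3$. No stationary model of the form (2) that satisfies this condition is both tail dependent and ergodic in these dimensions. In the plane, tail dependence and mixing can coexist in the log-concave class, with margins slightly lighter than exponential.

Two quantitative questions remain open. One is the best power of $\lambda$ in (6). The other is whether a hazard rate of order $\exp\{c(\log u)^{1/2}\}$ can be attained in Proposition 5. Our results do not restrict copula models that have no log-concave representation.

## Appendix

### A.1 Proof of Proposition 1

Write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. Theorem 1.2 of Letwin (2026) states that, if $\xi$ is a log-concave vector in $\mathbb R^n$ with mean zero and identity covariance, then
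$$
\mathrm{var}(\xi^\top M\xi)\le8\|M\|_{HS}^2\quad\text{for every symmetric matrix }M. \tag{8}
$$
Any universal constant in place of 8 would suffice, and such a bound also follows from Theorem 1.1 of Bizeul et al. (2026).

The estimate for operator logarithms below is a variant of the exponential metric increasing property (Bhatia, 2003). The use of Hilbert–Schmidt commutators with the shifts follows the idea of Voiculescu's (1979) obstruction for commuting operators with absolutely continuous spectrum.

Let $H$ be the closed linear span in $L^2(\mathrm P)$ of the centered variables $X(s)$. Let $B$ be a finite intersection of events of the form $\{X(s)>u\}$, with $\mathrm P(B)>0$. Every finite family of elements of $H$ is log-concave given $B$. Define bounded operators on $H$ by
$$
\langle f,A_Bf'\rangle=\mathrm{cov}(f,f'\mid B),\qquad L_B=\int_0^1(A_B+\tau I)^{-1}\,\mathrm d\tau .
$$
For the sure event, these operators are $I$ and $(\log2)I$.

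**Lemma 1.** Each $A_B$ has a bounded inverse, so $L_B$ is well defined. If $B'=B\cap\{X(s)>u\}$ has positive probability, then
$$
\|L_B-L_{B'}\|_{HS}\le1+51\log\{\mathrm P(B)/\mathrm P(B')\}.
$$

*Proof.* Write $A=A_B$ and $A'=A_{B'}$. Suppose first that $A$ is invertible and $\mathrm P(B'\mid B)\ge50/51$. The density of $\mathrm P(\cdot\mid B')$ with respect to $\mathrm P(\cdot\mid B)$ has variance at most $1/50$. Hence, for every square-integrable $R$,
$$
|\mathrm E(R\mid B')-\mathrm E(R\mid B)|\le\{\mathrm{var}(R\mid B)/50\}^{1/2}. \tag{9}
$$

Take orthonormal $f_1,\ldots,f_n\in H$, and let $\xi$ be the vector of the $A^{-1/2}f_k$, centered under $\mathrm P(\cdot\mid B)$. Given $B$, it satisfies (8). Applying (9) to linear and quadratic forms in $\xi$ gives
$$|\mathrm E(\xi\mid B')|^2\le1/50,\qquad\|\mathrm E(\xi\xi^\top\mid B')-I\|_{HS}\le2/5.$$
Thus $\|\mathrm{cov}(\xi\mid B')-I\|_{HS}\le1/2$. Since the $f_k$ are arbitrary,
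$$
\Delta=A^{-1/2}A'A^{-1/2}-I\quad\text{satisfies}\quad\|\Delta\|_{HS}\le1/2 .
$$
In particular, $A'\ge A/2$ is invertible and $\|A^{1/2}A'^{-1/2}\|\le\sqrt2$. The operator $D=\Delta A^{1/2}A'^{-1/2}$ therefore has $\|D\|_{HS}\le1$, and $A'-A=A^{1/2}DA'^{1/2}$.

Put $F_\tau=A^{1/2}(A+\tau I)^{-1}$, and define $F'_\tau$ likewise from $A'$. The resolvent identity gives
$$L_B-L_{B'}=\int_0^1F_\tau DF'_\tau\,\mathrm d\tau.$$
Also $\int_0^1F_\tau^2\,\mathrm d\tau=(I+A)^{-1}\le I$, and similarly for $F'_\tau$. For every Hilbert–Schmidt operator $M$, the Cauchy–Schwarz inequality now yields
$$
|\langle M,L_B-L_{B'}\rangle_{HS}|\le\int_0^1\|F_\tau M\|_{HS}\|DF'_\tau\|_{HS}\,\mathrm d\tau\le\|M\|_{HS}\|D\|_{HS}.
$$
Hence $\|L_B-L_{B'}\|_{HS}\le1$.

In general, raise the threshold for $X(s)$ from $-\infty$ to $u$ in steps that each retain at least the fraction $50/51$ of the probability. Since $X(s)$ has no atoms, at most $1+51\log\{\mathrm P(B)/\mathrm P(B')\}$ steps are needed. The triangle inequality gives the bound. Starting from the sure event, the same steps prove invertibility for every $B$. $\square$

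Fix $q$, and write $u=x(q)$, $\psi=\log(1/q)$ and $B_s=\{X(s)>u\}$. Let $U_s$ be the unitary shift on $H$, and put $L=L_{B_0}-(\log2)I$. Stationarity gives $L_{B_s}=U_sL_{B_0}U_s^*$. We apply Lemma 1 from the sure event to $B_0$, and from each of $B_0$ and $B_{e_j}$ to their intersection. This gives
$$
\|L\|_{HS}\le1+51\psi,\qquad\|L-U_{e_j}LU_{e_j}^*\|_{HS}\le2+102\log(1/\Lambda_q). \tag{10}
$$

Let $w=\{X(0)-\mathrm EX(0)\}/\sigma$, and let $\nu$ be its spectral measure on $[-\pi,\pi)^d$. By Condition A, there is a symmetric Borel set $\Theta$ with $b=\nu(\Theta)>0$ on which $\nu$ has a density bounded by some $m_0$. Under the spectral isomorphism, $w$ corresponds to the function 1 and $U_s$ to multiplication by $e^{\mathrm i s^\top\omega}$. Let $v\in H$ correspond to $b^{-1/2}1_\Theta$. Then $\langle v,w\rangle^2=b$, and Parseval's identity gives
$$
\sum_s\langle f,U_sv\rangle^2\le m_1\|f\|^2\quad(f\in H),\qquad m_1=(2\pi)^dm_0/b .
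$$
For a Hilbert–Schmidt operator $T$, apply this to the images under $T^*$ of an orthonormal basis and sum. Since $\|v\|=1$, we obtain
$$
\sum_s\langle U_sv,TU_sv\rangle^2\le\sum_s\|TU_sv\|^2\le m_1\|T\|_{HS}^2 .
$$
By (10), the function $g(s)=\langle U_sv,LU_sv\rangle$ therefore satisfies
$$
(1+\psi)^{-2}\sum_sg(s)^2+\sum_{j,s}\{g(s)-g(s-e_j)\}^2\le C\{1+\log(1/\Lambda_q)\}^2 .
$$
Fourier inversion and the Cauchy–Schwarz inequality give
$$
g(0)^2\le C\{1+\log(1/\Lambda_q)\}^2\int_{[-\pi,\pi]^d}\frac{\mathrm d\omega}{(1+\psi)^{-2}+\sum_j|1-e^{\mathrm i\omega_j}|^2}. \tag{11}
$$
The integral is bounded if $d\ge3$, and it is at most $C\log(2+\psi)$ if $d=2$.

It remains to bound $g(0)$ from below. Given $B_0$, the excess $X(0)-u$ is stochastically smaller than an exponential variable with rate $h(u)$. Hence $\langle w,A_{B_0}w\rangle\le2/\{\sigma h(u)\}^2$. By the Cauchy–Schwarz inequality,
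$$
\langle v,(A_{B_0}+\tau I)^{-1}v\rangle\ge\frac{b}{\langle w,A_{B_0}w\rangle+\tau}.
$$
Integrating over $\tau$ gives
$$g(0)+\log2\ge b\log\{1+\sigma^2h(u)^2/2\}.$$
Together with (11), this proves (4), with a constant that depends only on $d$, a lower bound for $b$, and $m_0$. $\square$

### A.2 Proof of Proposition 2 and Remark 2

**Lemma 2.** For $a,\varepsilon\in(0,1)$, there is $K>1$ with the following property. If $(X,Y)$ is log-concave, $\lambda_q(X,Y)\ge a$ and $Kq<1$, then
$$
\mathrm P\{Y\le y(Kq)\mid X>x(q)\}\le\varepsilon .
$$
Consequently, the relation $\lambda_U>0$ is transitive among jointly log-concave variables.

*Proof.* Let $y=y(q)$, and let $h$ be the hazard rate of $Y$ at $y$. Log-concavity gives
$$\mathrm P(Y>y+t/h)\le qe^{-t}\quad\text{for all real }t.$$
The distribution function $G$ of $Y$ given $X>x(q)$ is log-concave. With $t_0=\log(2/a)$, it satisfies $G(y)\le1-a$ and $G(y+t_0/h)\ge1-a/2$. Hence
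$$G(y-nt_0/h)\le\{(1-a)/(1-a/2)\}^n,$$
which is at most $\varepsilon$ for some $n=n(a,\varepsilon)$. For $K=e^{nt_0}$, the first display of this proof gives $y(Kq)\le y-nt_0/h$. This proves the bound.

If $X$ is tail dependent with both $Y$ and $Y'$, take $\varepsilon=1/4$ and a common $K$. Then $\mathrm P\{Y>y(Kq),Y'>y'(Kq)\}\ge q/2$ for all small $q$, so $\lambda_U(Y,Y')\ge1/(2K)$. $\square$

Write $W_k=W_i(s)$ for $k=(i,s)$, and let $\mathcal I$ be the set of these indices. Put $X=W_1(0)$ and $\mathcal I_0=\{k:\lambda_U(X,W_k)>0\}$. By transitivity and stationarity, $\mathcal I_0$ is a union of sets $\{i\}\times\mathbb Z^d$, including the one with $i=1$.

*Step 1: a direction of exponential decay.* Let $Q_t$ be the law of $W/t$ given $X>x(e^{-t})$. By (3), there is $C$ such that $\mathrm P(|W_k|>Ct)\le2e^{-2t}$ for all $k$ and $t>0$. Along some sequence $t_n\to\infty$, the laws $Q_{t_n}$ therefore converge weakly to a law on $[-C,C]^{\mathcal I}$. Choose $v$ in its support.

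Let $k\in\mathcal I_0$. By Lemma 2, given $X>x(q)$, the variable $W_k$ lies between its upper $Kq$ and $q/K$ quantiles with probability at least $1-\varepsilon-1/K$, for large fixed $K$ and small $q$. Thus $W_k/t\to\alpha(W_k)$ in conditional probability, and $v_k=\alpha(W_k)$.

Let $\mu$ be the law of finitely many coordinates of $W$, and restrict $v$ to these coordinates. Let $N_\delta$ be the closed ball of radius $\delta$ around $v$. Then $\mu(t_nN_\delta)\ge c_\delta e^{-t_n}$ for large $n$, with $c_\delta>0$. For a compact set $A$, $t>0$ and $r=t/t_n$, log-concavity gives
$$
\mu\{(1-r)A+tN_\delta\}\ge\mu(A)^{1-r}(c_\delta e^{-t_n})^r .
$$
Letting $n\to\infty$ and then $\delta\to0$ yields
$$
\mu(A+tv)\ge e^{-t}\mu(A)\qquad(t\ge0). \tag{12}
$$
By regularity, (12) holds for all Borel sets $A$.

*Step 2: constant loadings.* Consider the set of $v\in[-C,C]^{\mathcal I}$ that satisfy (12) for every finite set of coordinates and have $v_k=\alpha(W_k)$ on $\mathcal I_0$. This set is nonempty and shift invariant. It is convex, as two successive applications of (12) show. It is compact, because $v\mapsto\mu(A+tv)$ is upper semicontinuous for compact $A$. Average the shifts of one element over growing cubes and take a subsequential limit. We obtain an element with $v_{(i,s)}=\alpha_i$ for all $s$.

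*Step 3: the factor.* The implication from (12) to (5) is an additive form of the generalized unimodality criterion of Olshen and Savage (1970). We give the short argument. By (12),
$$\{\mu-e^{-t}\mu(\cdot-tv)\}/(1-e^{-t})$$
is a probability measure. As $t\to0$, its characteristic function tends to $\hat\mu(z)(1-\mathrm i z^\top v)$. This limit is a characteristic function by Lévy's continuity theorem. The resulting finite-dimensional laws are consistent and shift invariant, so they define a stationary field $Y$. Since $v\mathcal E$ has characteristic function $(1-\mathrm i z^\top v)^{-1}$, (5) follows.

*Step 4: positivity.* Suppose that $v_k=0$ for some $k\in\mathcal I_0$, and let $y(q)$ denote the upper quantiles of $W_k$. The event $\{X>x(q),W_k\le y(q/2)\}$ has probability at least $q/2$. By (12),
$$
\mathrm P\{X>x(q)+t\alpha_1,\ W_k\le y(q/2)\}\ge e^{-t}q/2 .
$$
Take $K$ from Lemma 2 with $\varepsilon=1/4$, and fix $t$ with $e^t>4K$. The hazard rate of $X$ tends to $1/\alpha_1$, so
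$$q'=\mathrm P\{X>x(q)+t\alpha_1\}\sim e^{-t}q\qquad(q\to0).$$
For small $q$ we have $Kq'<q/2$, and Lemma 2 bounds the joint probability above by $q'/4$. This is a contradiction. $\square$

*Proof of Remark 2.* Each finite-dimensional law $\mu$ of $X$ satisfies (12) both for $v=\alpha^U\mathbf 1$ and for $v=-\alpha^L\mathbf 1$. So does its convolution with $N(0,\varepsilon I)$, which has a smooth density $f=e^{-V}$ with $V$ convex. Let $\partial$ denote the derivative in the direction $\mathbf 1$. Then (12) gives $1-\alpha^U\partial V\ge0$ and $1+\alpha^L\partial V\ge0$. Hence
$$
(1+\alpha^U\partial)(1-\alpha^L\partial)f=f\{(1-\alpha^U\partial V)(1+\alpha^L\partial V)+\alpha^U\alpha^L\partial^2V\}\ge0 .
$$
The left side integrates to one. Letting $\varepsilon\to0$ shows that $\hat\mu(z)(1-\mathrm i\alpha^Uz^\top\mathbf 1)(1+\mathrm i\alpha^Lz^\top\mathbf 1)$ is a characteristic function. We conclude as in Step 3. $\square$

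### A.3 Proof of Proposition 5

We first give a criterion for tail dependence.

**Lemma 3.** Let $(X_0,X_1)$ be log-concave with equal nondegenerate margins. Suppose that, for some $\rho>0$ and all $\theta>0$,
$$\mathrm Ee^{\theta X_0}<\infty,\qquad \mathrm Ee^{\theta(X_0+X_1)/2}\ge\rho\,\mathrm Ee^{\theta X_0}.$$
Then $\lambda_q(X_0,X_1)\ge\rho^4/16$ for all $q$.

*Proof.* By the Cauchy–Schwarz inequality,
$$
\{\mathrm Ee^{\theta(X_0+X_1)/2}\}^2\le \mathrm Ee^{\theta\min(X_0,X_1)}\,\mathrm Ee^{\theta\max(X_0,X_1)}\le2\,\mathrm Ee^{\theta\min(X_0,X_1)}\,\mathrm Ee^{\theta X_0}.
$$
Let $\bar F$ and $\bar G$ be the survival functions of $X_0$ and $\min(X_0,X_1)$. Both are continuous and log-concave. For $f(x)=e^{\theta x}\bar F(x)$ and $g(x)=e^{\theta x}\bar G(x)$, the last display gives $\int g\ge(\rho^2/2)\int f$.

Fix $u$ with $0<\bar G(u)<1$, and choose $\theta>0$ such that $-\theta$ is a supergradient of $\log\bar G$ at $u$. Then $g\le g(u)$, and also $g\le f$. With $\ell=\bar G(u)/\bar F(u)$, it follows that
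$$
g(x)\le\{\ell f(u)f(x)\}^{1/2}\le\ell^{1/2}f\{(u+x)/2\}.
$$
Integration gives $\rho^2/2\le2\ell^{1/2}$, that is, $\bar G(u)\ge(\rho^4/16)\bar F(u)$. By continuity, this also shows that $\bar G$ cannot vanish before $\bar F$ does. $\square$

We next construct the noise. Fix an even Schwartz function $k\ge0$ on $\mathbb R^2$ such that $k\ge1$ on the unit ball and the Fourier transform of $k$ is supported in $[-1,1]^2$. For example, take a multiple of the squared Fourier transform of a smooth, even, nonnegative bump supported in $[-1/2,1/2]^2$.

For $j\ge1$ and $t\in\mathbb Z^2$, put $k_j(t)=k(2^{-j}t)$, and choose $\kappa$ such that $\sum_tk_j(t)\le\kappa4^j$ for all $j$. Let $\Gamma$ have density $xe^{-x}$ on $(0,\infty)$, and write $\langle a,b\rangle=\sum_ta(t)b(t)$.

**Lemma 4.** There is a positive, stationary, log-concave field $S$ on $\mathbb Z^2$, with mean $m$, that has the following properties. For summable $\eta\ge0$, let $\mathrm P_\eta$ have density proportional to $e^{-\langle\eta,S\rangle}$ with respect to $\mathrm P$.

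(i) Under $\mathrm P_\eta$, the variable $S(t)$ lies stochastically between $\Gamma/\{3+\eta(t)\}$ and $\Gamma/\{1+\eta(t)\}$.

(ii) If $f$ is a smooth function of finitely many coordinates with bounded gradient, or a linear function with summable coefficients, then
$$
\mathrm{var}_\eta f(S)\le6\sum_t\frac{\|\partial_tf\|_\infty^2}{\{1+\eta(t)\}^2}.
$$

(iii) $\mathrm E|\langle k_j,S-m\rangle|\le16\kappa j^2$ for every $j\ge1$.

*Proof.* We work first on the torus $(\mathbb Z/n\mathbb Z)^2$ and extend its functions periodically. Let $\bar S$ be the average of $S$ over the torus, and define
$$
T_jS(s)=\sum_{t\in\mathbb Z^2}k_j(t)\{S(s+t)-\bar S\},\qquad N(S)=\sum_{j:\,2^j\le n}\frac{\|T_jS\|_1}{4\kappa j^24^j},
$$
where $\|\cdot\|_1$ is the sum of absolute values over the torus. The function $N$ is convex. Its Lipschitz constant in each coordinate is at most $\sum_j1/(2j^2)<1$. Give $S$ the log-concave, translation-invariant density proportional to
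$$
e^{-N(S)}\prod_tS(t)e^{-2S(t)},\qquad S(t)>0. \tag{13}
$$

Tilt this law by $\eta\ge0$. The conditional density of $S(t)$, given the other coordinates, is then proportional to $xe^{-\{2+\eta(t)\}x-N}$. Its ratio to $xe^{-\{1+\eta(t)\}x}$ is nonincreasing, and its ratio to $xe^{-\{3+\eta(t)\}x}$ is nondecreasing. This proves (i) on the torus. In particular, $\mathrm E_\eta S(t)^2\le6/\{1+\eta(t)\}^2$.

For a density $e^{-V}$ with $\nabla^2V>0$, the inequality of Brascamp and Lieb (1976, Theorem 4.1) states that
$$\mathrm{var}f\le \mathrm E\{\nabla f^\top(\nabla^2V)^{-1}\nabla f\}.$$
Replace each $|x|$ in $N$ by $(x^2+\varepsilon)^{1/2}$. The Hessian for the tilted law is then at least $\mathrm{diag}\{S(t)^{-2}\}$. Letting $\varepsilon\to0$ proves (ii) on the torus.

For (iii), we use the familiar comparison between the entropy of a log-concave density and its value at a point; see Bobkov and Madiman (2011). By Poisson summation, the Fourier multiplier of $T_j$ vanishes outside $[-2^{-j},2^{-j}]^2$. For $2^j\le n$, the rank $r$ of $T_j$ thus satisfies
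$$r\le(1+n2^{-j}/\pi)^2\le2n^24^{-j}.$$
The vector $R=T_jS$ has mean zero, by translation invariance. On the range of $T_j$ it has a density
$$f(y)=\exp\{-V(y)-\|y\|_1/(4\kappa j^24^j)\}$$
with $V$ convex, because the product of the other factors in (13) is log-concave and integrable. Now
$$
\mathrm E\{f(0)/f(R)\}^{1/2}=\int\{f(0)f(y)\}^{1/2}\,\mathrm dy\le\int f(y/2)\,\mathrm dy=2^r .
$$
By Jensen's inequality, $\mathrm E\log\{f(0)/f(R)\}\le2r$ and $\mathrm EV(R)\ge V(0)$. Hence $\mathrm E\|R\|_1\le8\kappa j^24^jr$. Translation invariance gives
$$
\mathrm E|T_jS(0)|\le16\kappa j^2. \tag{14}
$$

By (i), the coordinates have exponential tails, uniformly in $n$. Along a subsequence, the periodic fields therefore converge in law, and with all moments, to a positive stationary log-concave field on $\mathbb Z^2$. Properties (i) and (ii) pass to the limit when $\eta$ and $f$ involve finitely many coordinates. They extend to summable coefficients by dominated convergence.

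Finally, (ii) gives $\mathrm{var}\,\bar S\le6/n^2$, so $\bar S\to m$ in probability. Since $k_j$ is summable, $T_jS(0)$ converges in law to $\langle k_j,S-m\rangle$. Property (iii) follows from (14) and Fatou's lemma. $\square$

Fix $\beta\in(\gamma,1/2)$, and put $c_j=\exp(-j^\beta)$. Define
$$
a_J=\sum_{j\le J}c_jk_j,\qquad a=\sum_{j\ge1}c_jk_j,\qquad X_J(s)=-\sum_ta_J(t-s)\{S(t)-m\}.
$$
The kernel $a$ is positive, even and bounded, and it tends to zero at infinity. By (iii), $X_J(s)$ converges almost surely and in $L^1$ to a limit $X(s)$. The field $X$ is stationary and log-concave.

*Step 1: exponential moments.* Since $S>0$, we have $X_J(0)\le C_14^J$ for some $C_1$. Write $X_\infty=X$. For $J\le J'\le\infty$, (iii) gives
$$\mathrm E|X_{J'}(0)-X_J(0)|\le C\exp(-J^\beta/2).$$
By (3), with $\theta_J=c\exp(J^\beta/2)$,
$$
\mathrm E\exp\{\theta_JX_{J'}(0)\}\le2\exp(C_1\theta_J4^J)\qquad(J\le J'\le\infty). \tag{15}
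$$
As $\theta_J\to\infty$, uniform integrability shows that $e^{\theta X_J(s)}\to e^{\theta X(s)}$ in $L^1$ for every $\theta>0$.

Let $\mathrm P_{\theta,s}$ have density proportional to $e^{\theta X(s)}$. Applying (i) with $\eta=\theta a_J(\cdot-s)$ and letting $J\to\infty$ gives
$$
\frac{\Gamma}{3+\theta a(s)}\le_{\rm st}S(0)\le_{\rm st}\frac{\Gamma}{1+\theta a(s)}\qquad\text{under }\mathrm P_{\theta,s}. \tag{16}
$$
In particular, $\mathrm P_{\theta,0}$ varies with $\theta$, so $X(0)$ is nondegenerate.

*Step 2: proof of (a).* Let $f$ be a smooth function of finitely many coordinates of $S$ with bounded gradient, and let $f_s$ denote its shifts. By (ii) and Young's convolution inequality,
$$\mathrm{var}\Big(\sum_sb_sf_s\Big)\le C_f\sum_sb_s^2$$
for every finitely supported $b$. Thus the stationary field $(f_s)$ has a bounded spectral density.

Such functions $f$ are dense in $L^2$, and the centered variables with absolutely continuous spectral measure form a closed subspace. Hence every square-integrable function of $S$, including $X(0)$, generates a field with a spectral density. By the Riemann–Lebesgue lemma and polarization, $S$ is mixing. So is $X$, as a shift-equivariant function of $S$.

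*Step 3: the kernel.* Fix $e\in\{e_1,e_2\}$ and put $D(t)=\sum_jc_j|k_j(t)-k_j(t-e)|$. We claim that
$$
K:=6\sum_t\frac{D(t)^2}{\min\{a(t),a(t-e)\}^2}<\infty. \tag{17}
$$
Suppose that $2^{l-1}\le|t|+1<2^l$, with $l\ge1$. The decay of $\nabla k$ gives
$$|k_j(t)-k_j(t-e)|\le C2^{-j}(1+2^{-j}|t|)^{-2}\le C2^{-l}2^{-|j-l|}.$$
Since $c_j\le c_l\exp(|j-l|^\beta)$, we get $D(t)\le C2^{-l}c_l$. On the other hand,
$$
\min\{a(t),a(t-e)\}\ge\sum_{j\ge l}c_j\ge c\,l^{1-\beta}c_l,
$$
because $j^\beta\le l^\beta+1$ for $l\le j\le l+l^{1-\beta}$. There are at most $C4^l$ such points $t$. Hence $K\le C\sum_ll^{2\beta-2}$, which is finite because $\beta<1/2$. As $a$ is bounded, we also have $\sum_tD(t)^2<\infty$.

*Step 4: proof of (b).* Fix $\theta>0$, and let
$$\varphi(r)=\log \mathrm E\exp[\theta\{(1-r)X_J(0)+rX_J(e)\}],\qquad0\le r\le1.$$
By stationarity, $\varphi(0)=\varphi(1)$. The second derivative of $\varphi$ is the variance of $\theta\{X_J(e)-X_J(0)\}$ under $\mathrm P_\eta$, where $\eta=\theta\{(1-r)a_J+ra_J(\cdot-e)\}$. By (ii),
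$$
\varphi''(r)\le K_J:=6\sum_t\frac{\theta^2D(t)^2}{[1+\theta\min\{a_J(t),a_J(t-e)\}]^2}.
$$
Thus $\varphi(1/2)\ge\varphi(0)-K_J/8$. By dominated convergence, $\lim_JK_J\le K$. Letting $J\to\infty$ and using Step 1 gives
$$
\mathrm Ee^{\theta\{X(0)+X(e)\}/2}\ge e^{-K/8}\,\mathrm Ee^{\theta X(0)}\qquad(\theta>0).
$$
Lemma 3 now yields $\lambda_q\{X(0),X(e)\}\ge e^{-K/2}/16$ for all $q$.

*Step 5: proof of (c).* For any $z>0$,
$$
\frac{\mathrm Ee^{\theta\min\{X(0),X(s)\}}}{\mathrm Ee^{\theta X(0)}}\le \mathrm P_{\theta,0}\{S(0)>z\}+\mathrm P_{\theta,s}\{S(0)\le z\}.
$$
Let $\bar F$ be the survival function of $X(0)$. The left side is the average of $\lambda_{\bar F(u)}\{X(0),X(s)\}$ with weight proportional to $e^{\theta u}\bar F(u)\,\mathrm du$, where we set $\lambda_1=1$. As $\theta\to\infty$, this weight moves to the upper endpoint. The lower limit of the left side is therefore at least $\lambda_U\{X(0),X(s)\}$.

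Take $z=\theta^{-1}\{a(0)a(s)\}^{-1/2}$ and put $r_s=\{a(s)/a(0)\}^{1/2}$. By (16),
$$
\lambda_U\{X(0),X(s)\}\le \mathrm P(\Gamma>1/r_s)+\mathrm P(\Gamma\le r_s).
$$
The right side tends to zero as $|s|\to\infty$.

*Step 6: proof of (d).* By (a), (b) and Proposition 4, $X(0)$ is unbounded above. For large $u$, take $J=\lfloor\log_4\{u/(2C_1)\}\rfloor$. Markov's inequality and (15) give $\psi(u)\ge\theta_Ju/2-\log2$. By convexity,
$$h(u)\ge\{\psi(u)-\psi(0)\}/u\ge c\exp\{c(\log u)^\beta\}$$
for large $u$. Since $\beta>\gamma$, (d) follows. $\square$

For Remark 4, let $S(t)$, $t\in\mathbb Z$, be independent with density $4xe^{-2x}$ on $(0,\infty)$. Property (ii) holds by the same argument with $N=0$. The kernel $a(t)=1/(1+t^2)$ is summable and satisfies (17) with $D(t)=|a(t)-a(t-1)|$. Step 4 therefore applies directly to $X(s)=-\sum_ta(t-s)S(t)$. This process is mixing, log-concave, tail dependent and bounded above by zero.
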